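# Lower bounds for desingularizations of bounded-rank matrix sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khrulkov and Oseledets turn the set of real $n\times m$ matrices of rank at most $r$ into a smooth manifold by attaching auxiliary variables, and they bound the Lipschitz constant of its tangent projector. We ask how much better any other auxiliary variables can do. We allow every smooth manifold whose projection onto the matrix set is proper and is a diffeomorphism over the matrices of rank $r$. For $1\le r<m\le n$, the least number of auxiliary variables is exactly the least dimension of a Euclidean space in which the Grassmannian $Gr(r,m)$ embeds smoothly. For $2r\le m\le n$ and an auxiliary vector of norm at most $R$, in any dimension, the Lipschitz constant in the Frobenius norm is at least $\sqrt{rn}/(151R)$. The proof uses an obstruction from scalar curvature. The Khrulkov–Oseledets manifold, written with orthogonal projectors, attains this bound up to an absolute constant. So does a compressed version with $O(rm)$ auxiliary variables.

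**Key words.** low-rank matrices, desingularization, embedding dimension, scalar curvature

**AMS subject classifications.** 65F30, 57R40, 53C21

## 1. Introduction

The variety $\mathcal M_{\le r}$ of real $n\times m$ matrices of rank at most $r$ is singular at the matrices of smaller rank, and its smooth part $\mathcal M_{=r}$ has unbounded curvature near them. Khrulkov and Oseledets [13] remove both difficulties by pairing each matrix with an $(m-r)$-dimensional subspace of its kernel. The pairs form a smooth manifold, and the projector onto its tangent space has Lipschitz constant at most $2(\sqrt n+\sqrt{m-r})$ in the Frobenius norm.

This construction has two costs. For small $r$ the manifold lies in a space with about $m^2$ additional coordinates, and the Lipschitz constant grows with the size of the matrix. It is natural to ask whether attaching something other than the kernel would avoid them. We prove the following for the class of desingularizations in Definition 1.1.

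- A desingularization with $k$ auxiliary variables exists if and only if $Gr(r,m)$ embeds smoothly in $\mathbb R^k$ (Section 2). For $r=1$, finding the least $k$ is therefore the classical embedding problem for real projective spaces.
- For $2r\le m\le n$, the Lipschitz constant times the size of the auxiliary vector is at least $\sqrt{rn}/151$. Under the same assumption we bound the second fundamental form from below (Section 3).
- Up to absolute constants, the bound on the Lipschitz constant is attained by the manifold of [13], and also with only $O(rm)$ auxiliary variables. The bound on the second fundamental form is attained when $n=O(m)$. For tall matrices we construct a desingularization whose second fundamental form is bounded independently of $n$ (Section 4).

Throughout, $1\le r<m\le n$, and

$$d=r(n+m-r)=\dim\mathcal M_{=r},\qquad g=r(m-r)=\dim Gr(r,m).$$

Submanifolds are $C^\infty$, embedded and without boundary. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm.

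### 1.1. What counts as a desingularization

**Definition 1.1.** A *desingularization of $\mathcal M_{\le r}$ with $k$ auxiliary variables* is a $d$-dimensional submanifold $\widehat V\subset\mathbb R^{n\times m}\times\mathbb R^k$ such that $\pi(A,y)=A$ is a proper map of $\widehat V$ onto $\mathcal M_{\le r}$ and restricts to a diffeomorphism $\pi^{-1}(\mathcal M_{=r})\to\mathcal M_{=r}$.

These are the usual requirements on a resolution of singularities, except that $\widehat V$ need not be algebraic. No symmetry is assumed. For $A\in\mathcal M_{=r}$ we denote the point above $A$ by $p(A)=(A,y(A))$.

Identify $Gr(r,m)$ with the set of orthogonal projectors of rank $r$ in the space $\mathrm{Sym}(m)$ of symmetric matrices. The manifold of [13] is then

$$\widehat{\mathcal M}_r=\{(A,P)\in\mathbb R^{n\times m}\times Gr(r,m): A(I-P)=0\},$$

and it satisfies Definition 1.1. In [13] the subspace is represented by an orthonormal basis $Y$, so that $P=I-YY^\top$. The use of projectors follows [19].

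Let $\Pi_p$ be the orthogonal projector onto $T_p\widehat V$ and $\mathrm{II}_p$ the second fundamental form. Put $\|\mathrm{II}_p\|^2=\sum_{i,j}\|\mathrm{II}_p(e_i,e_j)\|^2$ for an orthonormal basis $e_i$ of $T_p\widehat V$. We consider the following bounds, with positive constants, for all $p=(A,y)$ and $p'$ in $\widehat V$:

$$\|y\|\le R,\tag{R}$$

$$\|\Pi_p-\Pi_{p'}\|\le L\|p-p'\|,\tag{L}$$

$$\|\mathrm{II}_p\|\le K.\tag{K}$$

Condition (L) is the kind of estimate proved in [13]. Since $\mathcal M_{\le r}$ is a cone, the dilate $t\widehat V$ is again a desingularization, with constants $tR$, $L/t$ and $K/t$. The meaningful quantities are therefore $LR$ and $KR$.

We use three elementary facts. First, the normal space of $\mathcal M_{=r}$ at $A$ consists of the matrices $N$ with $A^\top N=0$ and $NA^\top=0$. Hence

$$A^\top N=0,\quad NA^\top=0\quad\Longrightarrow\quad (N,0)\perp T_{p(A)}\widehat V.\tag{1.1}$$

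Second, orthogonal projectors of equal rank satisfy

$$\|\Pi-\Pi'\|^2=2\|\Pi(I-\Pi')\|^2.\tag{1.2}$$

Third, the derivative of $\Pi_p$ along $v$ has off-diagonal blocks $\mathrm{II}_p(v,\cdot)$ and its transpose. So (L) implies

$$\|\mathrm{II}_p\|^2\le dL^2/2\le rnL^2.\tag{1.3}$$

## 2. The number of auxiliary variables

### 2.1. $2\times2$ matrices

Let $n=m=2$ and $r=1$, and suppose that one auxiliary variable suffices. Let $P_t$ be the projector onto the line through $(\cos t,\sin t)$. For $\varepsilon>0$, the function

$$t\mapsto y(\varepsilon P_{t+\pi/2})-y(\varepsilon P_t)$$

changes sign under $t\mapsto t+\pi/2$, so it vanishes at some $t$. The chord of $\widehat V$ from $p(\varepsilon P_t)$ to $p(\varepsilon P_{t+\pi/2})$ is then $\varepsilon(P_{t+\pi/2}-P_t,0)$.

By (1.1), $(P_{t+\pi/2},0)$ is a unit normal at the first endpoint. The chord therefore makes an angle of at least $45^\circ$ with the tangent space. This is impossible as $\varepsilon\to0$, because short chords in a compact part of a submanifold are almost tangent.

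### 2.2. General case

The same comparison of chords with normals shows that the auxiliary variables alone must separate all small multiples $\varepsilon P$ of projectors, for fixed $\varepsilon$.

**Theorem 2.1.** *Let $1\le r<m\le n$. A desingularization of $\mathcal M_{\le r}$ with $k$ auxiliary variables exists if and only if $Gr(r,m)$ embeds smoothly in $\mathbb R^k$.*

*Proof.* If $\iota:Gr(r,m)\to\mathbb R^k$ is an embedding, then $\{(A,\iota(P)):(A,P)\in\widehat{\mathcal M}_r\}$ is a desingularization.

Conversely, let $\widehat V$ be a desingularization. The set $Z=\{(A,y)\in\widehat V:\|A\|_2\le1\}$ is compact. Hence there is $C>0$ with

$$\|(I-\Pi_p)(p'-p)\|\le C\|p'-p\|^2\qquad(p,p'\in Z).\tag{2.1}$$

For nearby points this follows from Taylor's formula in finitely many charts in which $\widehat V$ is a graph. For points at distance bounded below it is trivial.

Fix $J\in\mathbb R^{n\times m}$ with $J^\top J=I$, and let $0<\varepsilon\le\min\{1,1/(4C\sqrt m)\}$. Define the smooth map

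$$\iota:Gr(r,m)\to\mathbb R^k,\qquad \iota(P)=y(\varepsilon JP).$$

Take $P,Q\in Gr(r,m)$ and put $p=p(\varepsilon JP)$, $p'=p(\varepsilon JQ)$ and $N=J(I-P)$. Then $\|N\|\le\sqrt m$, and $(N,0)$ is normal at $p$ by (1.1). Moreover,

$$\langle (N,0),p'-p\rangle=\varepsilon\operatorname{tr}\big((I-P)Q\big)=\frac\varepsilon2\|P-Q\|^2.$$

Thus (2.1) gives

$$\frac\varepsilon2\|P-Q\|^2\le C\sqrt m\,\Big(\varepsilon^2\|P-Q\|^2+\|\iota(P)-\iota(Q)\|^2\Big).$$

By the choice of $\varepsilon$,

$$\|\iota(P)-\iota(Q)\|^2\ge\frac{\varepsilon}{4C\sqrt m}\|P-Q\|^2.$$

So $\iota$ is an injective immersion of a compact manifold, and hence an embedding. ∎

### 2.3. Explicit values

Let $k_{\min}$ be the least number of auxiliary variables. By Theorem 2.1 it does not depend on $n\ge m$, and classical results in topology estimate it.

**Corollary 2.2.**

1. *Always $g<k_{\min}\le2g$.*
2. *If $m\ge 2r$ and $m-r$ is a power of two, then $k_{\min}\ge2g-r+1$. In particular, $k_{\min}=2m-2$ for $r=1$ and $m=2^j+1$.*
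3. *For $r=1$, $k_{\min}=2m-O(\log m)$.*

*Proof.* A closed $g$-manifold does not embed in $\mathbb R^g$, and it embeds in $\mathbb R^{2g}$ by Whitney's theorem [21]. This proves the first claim.

The second is a standard computation with Stiefel–Whitney classes (compare [11]). Let $m-r=2^j$, and let $w$ be the top Stiefel–Whitney class of the tautological bundle. Then $w^{m-r}\ne0$, because $m-r$ independent linear functionals vanish simultaneously on exactly one $r$-plane, and do so transversally.

Pullback to the full flag manifold is injective in mod 2 cohomology. There $w=x_1\cdots x_r$, where the degree-one classes $x_i$ come from $\mathbb{RP}^{m-1}$. Since $m\le2^{j+1}$, we have $x_i^{2^{j+1}}=0$. The inverse of the total Steenrod square therefore gives

$$\mathrm{Sq}^{-1}w=\prod_{i=1}^r\big(x_i+x_i^2+x_i^4+\dots+x_i^{2^j}\big).$$

Its component of degree $g=r2^j$ is $w^{2^j}\neq0$. By Wu's formula this component equals $\bar w_{g-r}\,w$, where $\bar w_i$ are the normal Stiefel–Whitney classes of $Gr(r,m)$. An embedding of codimension $c$ forces $\bar w_i=0$ for $i\ge c$ [17, §11]. Hence $c\ge g-r+1$.

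For the third claim, let $\alpha(\ell)$ be the number of ones in the binary expansion of $\ell$. Davis [3] proved that $\mathbb{RP}^{2(\ell+\alpha(\ell)-1)}$ does not immerse in $\mathbb R^{4\ell-2\alpha(\ell)}$. For large $m$, apply this with $\ell=\lfloor(m-1)/2\rfloor-\lceil\log_2m\rceil$. ∎

The requirement that $\pi$ be one-to-one over $\mathcal M_{=r}$ cannot be dropped. For $r=1$, the manifold $\{(uv^\top,v):u\in\mathbb R^n,\ \|v\|=1\}$ projects properly, is two-to-one over $\mathcal M_{=1}$, and has only $m$ auxiliary variables.

## 3. Lower bounds on curvature

In this section the number of auxiliary variables is arbitrary.

**Theorem 3.1.** *Let $2r\le m\le n$, and let $\widehat V$ be a desingularization of $\mathcal M_{\le r}$ satisfying* (R).

*(a) If $\widehat V$ satisfies* (L), *then*
$$LR\ge\frac{\sqrt{rn}}{151}.$$

*(b) If $\widehat V$ satisfies* (K), *then*
$$KR\ge\frac{rm}{601}\sqrt{\frac mn}.$$

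The proof has two parts. Small curvature forces many tangent directions to lean into the auxiliary space, over a large region of $\mathcal M_{=r}$ (Section 3.1). Since the auxiliary vector stays in a ball, this produces large mean curvature in an integral sense, and then large positive scalar curvature. A manifold lying over a large Euclidean domain cannot have that much (Sections 3.2 and 3.3).

### 3.1. Tilt of the tangent space

Let $p=p(A)$ with $A\in\mathcal M_{=r}$, and let $e_i=(\dot A_i,\dot y_i)$ be an orthonormal basis of $T_p\widehat V$. Define the *tilt*

$$\theta(A)=\sum_{i=1}^d\|\dot y_i\|^2=d-\sum_{i=1}^d\|\dot A_i\|^2.$$

Each $\dot A_i$ lies in $T_A\mathcal M_{=r}$. So if $E$ runs through any orthonormal basis of that space, then

$$\theta(A)=\sum_E\delta(E),\qquad \delta(E)=1-\|\Pi_p(E,0)\|^2\ge0.\tag{3.1}$$

**Lemma 3.2.** *Let $2r\le m\le n$ and $A\in\mathcal M_{=r}$.*

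*(a) Under* (R) *and* (L), $\ \theta(A)\ge r(n-r)-\tfrac12L^2\big(r\|A\|_2^2+4R^2\big)$.

*(b) Under* (K), $\ \theta(A)\ge \tfrac12g-K^2\|A\|_2^2/(n-r)$.

*Proof.* (a) Let $A=U\Sigma V^\top$ be a thin SVD. Since $2r\le m$, there is $V'\in\mathbb R^{m\times r}$ with orthonormal columns and $V^\top V'=0$. Put $A'=\varepsilon UV'^\top$ and $p'=p(A')$.

The space $S=\{WV^\top:U^\top W=0\}$ has dimension $r(n-r)$. It is tangent to $\mathcal M_{=r}$ at $A$ and normal to it at $A'$. Summing over an orthonormal basis of $S$ and using (1.1) and (1.2), we get

$$\sum_E\|\Pi_p(E,0)\|^2\le\|\Pi_p(I-\Pi_{p'})\|^2\le\tfrac12L^2\big(\|A-A'\|^2+4R^2\big).$$

Let $\varepsilon\to0$, and apply (3.1) and $\|A\|^2\le r\|A\|_2^2$.

(b) After orthogonal changes of basis, $A$ is diagonal with nonzero entries $\sigma_1\ge\dots\ge\sigma_r>0$. Near $A$ the manifold $\mathcal M_{=r}$ is given in block form by $A_{22}=A_{21}A_{11}^{-1}A_{12}$. Let $E_{ab}$ denote the matrix units. Differentiating twice along a curve in $\widehat V$ with velocity $v=(\xi,\dot y)$ gives, for $a,b>r$,

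$$\langle\mathrm{II}_p(v,v),(E_{ab},0)\rangle=2\sum_{i=1}^r\frac{\xi_{ai}\xi_{ib}}{\sigma_i}.\tag{3.2}$$

The right side is a quadratic form on $S_{ab}=\operatorname{span}\{E_{ai},E_{ib}:i\le r\}$ with eigenvalues $\pm1/\sigma_i$.

Let $F:T_p\widehat V\to S_{ab}$ be the orthogonal projection, and let $\theta_{ab}$ be the sum of $\delta(E)$ over the $2r$ matrix units in $S_{ab}$. The eigenvalues of $FF^\top$ lie in $[0,1]$ and sum to $2r-\theta_{ab}$. At most $2\theta_{ab}$ of them are below $1/2$. Hence $F$ has a linear right inverse of norm at most $\sqrt2$ on a subspace of $S_{ab}$ of codimension at most $2\theta_{ab}$.

Intersect this subspace with the positive spectral subspace of the form, and lift the result to $T_p\widehat V$. We obtain a subspace of dimension at least $r-2\theta_{ab}$ on which (3.2) is at least $\|v\|^2/(2\sigma_1)$. The negative spectral subspace is treated in the same way. By the minimax principle, the squared Frobenius norm of the form (3.2) on $T_p\widehat V$ is at least $(r-2\theta_{ab})/(2\sigma_1^2)$.

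Each tangent matrix unit lies in at most $n-r$ of the spaces $S_{ab}$, so $\sum_{a,b}\theta_{ab}\le(n-r)\theta(A)$. Summing over the $(n-r)(m-r)$ orthonormal normals $(E_{ab},0)$ gives

$$K^2\ge\frac{(n-r)\,(g-2\theta(A))}{2\sigma_1^2}.\qquad∎$$

### 3.2. Scalar curvature over a convex domain

The next lemma is a variant of known comparison theorems proved with Dirac operators (see Section 5). We give a proof because we need a form adapted to balls of the spectral norm. In this subsection $\nabla$ and $\Delta$ are Euclidean.

**Lemma 3.3.** *Let $\Omega\subset\mathbb R^d$ be a bounded convex open set containing $0$. Let $\psi:\Omega\to[0,\infty)$ be smooth and convex, vanish exactly at $0$, tend to infinity at $\partial\Omega$, and satisfy*

$$\Delta\psi\le\lambda+\tfrac12\|\nabla\psi\|^2\tag{3.3}$$

*for some $\lambda>0$. Let $h$ be a smooth Riemannian metric on $\Omega$ with $h\succeq I$ and scalar curvature $\mathrm{Sc}$. Then there is a compactly supported $f\in H^1(\Omega)$ with*

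$$\int f^2\,dv_h=1,\qquad\int\big(4\|\operatorname{grad}_hf\|_h^2+\mathrm{Sc}\,f^2\big)\,dv_h\le4\lambda.\tag{3.4}$$

*Proof.* **Step 1: a vector field.** Convexity gives $\langle\nabla\psi(x),x\rangle\ge\psi(x)$. Since $\Omega$ is bounded, there is $\tau>0$ such that $\|\nabla\psi\|^2\ge2\lambda$ wherever $\psi\ge\tau$. The set $\Omega_0=\{\psi\le\tau+3\}$ is compact.

Choose $\chi\in C_c^\infty(\Omega)$ with values in $[0,1]$ and equal to $1$ near $\Omega_0$. Replace $h$ by $\chi h+(1-\chi)I$. This metric is defined on all of $\mathbb R^d$, dominates $I$, and is unchanged near $\Omega_0$. Put

$$W=\chi\nabla\psi+(1-\chi)x.$$

Then $\langle W,x\rangle>0$ for $x\neq0$, and $W=x$ outside $\Omega$. So $\|W\|$ is bounded away from zero outside $\Omega_0$, and the Jacobian of $W$ is bounded.

Choose a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=1$ on $(-\infty,\tau]$, $\zeta=0$ on $[\tau+3,\infty)$ and $|\zeta'|\le1/2$. For $0<\eta<1$ define

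$$\phi=\frac1{\eta+(1-\eta)\zeta(\psi)},\qquad\Phi=\phi W,\qquad\omega=\|\Phi\|^2-\|\Phi'\|_*.$$

Here $\phi$ is extended by $1/\eta$ outside $\Omega$, and $\Phi'$ is the Jacobian of $\Phi$.

On $\Omega_0$ we have $\|\nabla\phi\|\le\frac12\phi^2\|\nabla\psi\|$. Also $\|\nabla^2\psi\|_*=\Delta\psi$ by convexity. At each point, either $\phi=1$ or $\|\nabla\psi\|^2\ge2\lambda$. Using (3.3) and $\phi\ge1$, we find on $\Omega_0$ that

$$\omega\ge\tfrac12\phi^2\|\nabla\psi\|^2-\phi\Delta\psi\ge\tfrac12\phi(\phi-1)\|\nabla\psi\|^2-\lambda\phi\ge\lambda(\phi^2-2\phi)\ge-\lambda.\tag{3.5}$$

Outside $\Omega_0$ we have $\Phi=W/\eta$. Therefore

$$\inf_{\mathbb R^d\setminus\Omega_0}\omega\to+\infty\quad\text{as }\eta\to0.\tag{3.6}$$

**Step 2: a Dirac operator with a kernel.** Let $\Lambda$ be the exterior algebra of $\mathbb R^d$. For $a\in\mathbb R^d$ put $c(a)=a\wedge{}-i_a$ and $\hat c(a)=a\wedge{}+i_a$, where $i_a$ is contraction. Then $c(a)$ is skew, $\hat c(a)$ is symmetric, and

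$$c(a)^2=-\|a\|^2,\qquad\hat c(a)^2=\|a\|^2,\qquad c(a)\hat c(b)=-\hat c(b)c(a).$$

Use the $h$-orthonormal frame $e_i=h^{-1/2}\partial_i$ and write $c_i=c(\partial_i)$. On $\Lambda$-valued functions, the spin connection and the Dirac operator are

$$\nabla^S_v=\partial_v+\tfrac14\sum_{j,l}h(\nabla^h_ve_j,e_l)\,c_jc_l,\qquad D=\sum_ic_i\nabla^S_{e_i},$$

where $\nabla^h$ is the Levi-Civita connection. The operator $D$ is symmetric in $L^2(dv_h)$ and satisfies the Lichnerowicz formula $D^2=(\nabla^S)^*\nabla^S+\mathrm{Sc}/4$ [14, Chapter II, §8].

For constant $a$, the operator $\hat c(a)$ commutes with $\nabla^S$. So $B=D+\hat c(\Phi)$ satisfies

$$B^2=D^2+\|\Phi\|^2+\sum_ic_i\,\hat c(\Phi'e_i).$$

If $\Phi'h^{-1/2}=\sum_js_ja_jb_j^\top$ is an SVD, the last term equals $\sum_js_jc(b_j)\hat c(a_j)$. Its operator norm is at most $\|\Phi'h^{-1/2}\|_*$, which is at most $\|\Phi'\|_*$ because $h\succeq I$. Consequently

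$$\int\|Bu\|^2\,dv_h\ge\int\Big(\|\nabla^Su\|_h^2+\big(\tfrac14\mathrm{Sc}+\omega\big)\|u\|^2\Big)dv_h.\tag{3.7}$$

This holds for smooth compactly supported $u$, and by density on the space

$$\mathcal H=\{u\in H^1(\mathbb R^d;\Lambda):\|x\|u\in L^2\}.$$

For $0\le t\le1$, let $B_t$ be the operator built in the same way from the metric $(1-t)I+th$ and the field $(1-t)x/\eta+t\Phi$. Regard it as a map from the even forms in $\mathcal H$ to the odd forms in $L^2$. Its coefficients do not depend on $t$ outside $\Omega$, so the family is norm continuous.

Inequality (3.7) for $B_t$ gives $\|u\|_{\mathcal H}\le C_t(\|B_tu\|_{L^2}+\|u\|_{L^2})$. The inclusion $\mathcal H\subset L^2$ is compact, so $B_t$ has closed range and finite-dimensional kernel. The index is constant along such a family [12, Chapter IV, §5].

At $t=0$ we have Witten's harmonic oscillator [22]. On forms of degree $j$,

$$B_0^2=-\Delta+\|x\|^2/\eta^2+(2j-d)/\eta.$$

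Its kernel is spanned by the $0$-form $e^{-\|x\|^2/(2\eta)}$, and it is invertible on odd forms. The index is therefore $1$. Hence there is $u_\eta\in\mathcal H$ with $Bu_\eta=0$ and $\int\|u_\eta\|^2dv_h=1$.

**Step 3: localization.** Put $f_\eta=\|u_\eta\|$. The connection $\nabla^S$ is metric, so $\|\operatorname{grad}_hf_\eta\|_h\le\|\nabla^Su_\eta\|_h$ almost everywhere. By (3.7),

$$\int\Big(\|\operatorname{grad}_hf_\eta\|_h^2+\big(\tfrac14\mathrm{Sc}+\omega\big)f_\eta^2\Big)dv_h\le0.$$

The function $\mathrm{Sc}$ is bounded and independent of $\eta$. By (3.5) and (3.6), $\omega\ge-\lambda$ everywhere for small $\eta$. It follows that $f_\eta$ is bounded in $H^1$ as $\eta\to0$, and that it tends to zero in $L^2(\mathbb R^d\setminus\Omega_0)$.

By Rellich's theorem, a subsequence converges weakly in $H^1$ and strongly in $L^2$. The limit $f$ is supported in $\Omega_0$, where the metric was not changed. It satisfies (3.4) by weak lower semicontinuity. ∎

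### 3.3. An upper bound on the tilt

We apply Lemma 3.3 to a chart of $\mathcal M_{=r}$ defined by bounds on spectral norms. Such a chart is much larger than a Frobenius ball of the same radius, and this is what gives the correct dependence on $r$.

**Lemma 3.4.** *Let $\widehat V$ satisfy* (R) *and* (K). *Suppose that $s>0$ and that $\theta(A)\ge\theta_0>0$ for all $A\in\mathcal M_{=r}$ with $\|A\|_2\le s$. Then*

$$\theta_0^2\le R^2\Big(K^2+\frac{352\,rn^2}{s^2}\Big).$$

*Proof.* **The chart.** Put $\rho=s/\sqrt{11}$ and

$$\Omega=\{(X,Z)\in\mathbb R^{n\times r}\times\mathbb R^{(m-r)\times r}:\|X\|_2<\rho,\ \|Z\|_2<\rho\}\subset\mathbb R^d.$$

Split $X$ into its first $r$ rows $X_1$ and the remaining rows $X_2$, and set

$$A(X,Z)=\begin{bmatrix}2\rho I+X_1&Z^\top\\X_2&X_2(2\rho I+X_1)^{-1}Z^\top\end{bmatrix}.$$

This parametrizes an open subset of $\mathcal M_{=r}$. The two block columns have spectral norms at most $3\rho$ and $\sqrt2\rho$, so $\|A(X,Z)\|_2\le s$.

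Let $h$ be the metric on $\Omega$ induced by $(X,Z)\mapsto p(A(X,Z))$. Up to additive constants, the entries of $X$ and $Z$ are among the ambient coordinates. Hence $h\succeq I$.

**The barrier.** For $X\in\mathbb R^{N\times r}$ with $N\le n$ and $\|X\|_2<1$, let

$$b(X)=-\log\det(I-X^\top X)=-\log\det\begin{bmatrix}I&X\\X^\top&I\end{bmatrix}.$$

The second expression shows that $b$ is convex. Let $G=(I-X^\top X)^{-1}$, with eigenvalues $t_1,\dots,t_r\ge1$, and put $q=\|XG\|^2=\sum_it_i(t_i-1)$. Then $\nabla b=2XG$, so $\|\nabla b\|^2=4q$. The Hessian is

$$\nabla^2b[E]=2EG+2XG(E^\top X+X^\top E)G.$$

Taking its trace gives

$$\Delta b=2\Big(N\sum_it_i+q+\sum_i(t_i-1)\sum_jt_j\Big).$$

Here $\sum_it_i\le r+q$, and the last product is at most $rq$ by Chebyshev's sum inequality. Since $N+r+1\le2n$, we obtain $\Delta b\le2Nr+4nq$. Equivalently,

$$\Delta(2nb)\le4nNr+\tfrac12\|\nabla(2nb)\|^2.$$

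So $\psi(X,Z)=2n\,b(X/\rho)+2n\,b(Z/\rho)$ satisfies the hypotheses of Lemma 3.3 with

$$\lambda=\frac{4nd}{\rho^2}\le\frac{88\,rn^2}{s^2}.$$

Let $f$ be the function given by that lemma, regarded as a function on $\widehat V$.

**Integration by parts.** Let $H=\sum_i\mathrm{II}(e_i,e_i)$ be the mean curvature vector. For a compactly supported ambient vector field $F$ along $\widehat V$, the tangential divergence satisfies $\int\operatorname{div}F=-\int\langle H,F\rangle$. The field $\mathbf y(A,y)=(0,y)$ has tangential divergence $\theta$.

Take $F=f^2\mathbf y$, which is allowed by smooth approximation of $f$. Since $\operatorname{grad}f$ is tangent and $H$ is normal, the Cauchy–Schwarz inequality gives

$$\theta_0\le\int\theta f^2=-\int f\,\langle2\operatorname{grad}f+fH,\mathbf y\rangle\le R\Big(\int4\|\operatorname{grad}f\|^2+\|H\|^2f^2\Big)^{1/2}.$$

The Gauss equation reads $\|H\|^2=\mathrm{Sc}+\|\mathrm{II}\|^2$. By (3.4), the last integral is at most $4\lambda+K^2$. ∎

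### 3.4. Proof of Theorem 3.1

The assumption $2r\le m\le n$ gives $n-r\ge n/2$ and $g\ge rm/2$.

(a) We may assume $L^2R^2\le rn/16$, since otherwise the claim holds. Take $s^2=n/(4L^2)$. For $\|A\|_2\le s$, Lemma 3.2(a) gives

$$\theta(A)\ge\frac{rn}2-\frac{rn}8-\frac{rn}8=\frac{rn}4.$$

By (1.3), Lemma 3.4 applies with $K^2=rnL^2$. It yields

$$\frac{r^2n^2}{16}\le1409\,rn\,L^2R^2.$$

The claim follows from $16\cdot1409<151^2$.

(b) Take $s^2=rmn/(16K^2)$. For $\|A\|_2\le s$, Lemma 3.2(b) gives $\theta(A)\ge rm/4-rm/8=rm/8$. Lemma 3.4 yields

$$\frac{r^2m^2}{64}\le K^2R^2\Big(1+5632\,\frac nm\Big)\le5633\,\frac nm\,K^2R^2.$$

The claim follows from $64\cdot5633<601^2$. ∎

## 4. Constructions

Part (a) of the next theorem is the estimate of [13] transferred to projector coordinates. Like the original, it is proved by bounding the variation of the Jacobian of the constraints.

**Theorem 4.1.** *Let $1\le r<m\le n$.*

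*(a) The manifold $\widehat{\mathcal M}_r$ satisfies* (R) *and* (L) *with $R=\sqrt r$ and $L=\sqrt{10n}$.*

*(b) There is a desingularization with $R=\sqrt r$, $L=4\sqrt{10n}$ and at most $C_0rm$ auxiliary variables, where $C_0$ is an absolute constant.*

*(c) There is a desingularization satisfying* (R) *and* (K) *with $KR\le3r(m-r)$.*

*Proof.* (a) Clearly $\|P\|=\sqrt r$. The tangent space at $p=(A,P)$ is the kernel of the following map on $\mathbb R^{n\times m}\times\mathrm{Sym}(m)$:

$$\mathcal N_p(\dot A,\dot P)=\big(\dot A(I-P)-A\dot P,\ \ P\dot P+\dot PP-\dot P\big).$$

Given any $v=(\dot A,\dot P)$, put

$$w=\big((\dot A-A\dot P)(I-P),\ \ P\dot PP+(I-P)\dot P(I-P)\big).$$

Using $A=AP$, one finds $\mathcal N_pw=\mathcal N_pv$. The first component of $w$ is that of $\mathcal N_pv$ multiplied by $I-P$, and the second components have equal norms. Hence $\|(I-\Pi_p)v\|\le\|w\|\le\|\mathcal N_pv\|$.

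For $p'=(A',P')$ we have $\mathcal N_{p'}\Pi_{p'}=0$, so (1.2) gives

$$\tfrac12\|\Pi_p-\Pi_{p'}\|^2\le\|\mathcal N_p\Pi_{p'}\|^2\le\|\mathcal N_p-\mathcal N_{p'}\|^2.$$

Summing over orthonormal bases for $\dot A$ and for $\dot P$ bounds the last expression by

$$(n+4m)\|P-P'\|^2+m\|A-A'\|^2\le5n\|p-p'\|^2.$$

(b) By the restricted isometry property of Gaussian maps [1, Theorem 2.3], there is a linear map $\mathcal A:\mathbb R^{m\times m}\to\mathbb R^k$ with $k\le C_0rm$ such that

$$\tfrac12\|X\|\le\|\mathcal AX\|\le\|X\|\qquad\text{whenever }\operatorname{rank}X\le4r.$$

If $4r\ge m$, the identity will do. Chords and tangent vectors of $Gr(r,m)$ have rank at most $2r$, so $\mathcal A$ embeds $Gr(r,m)$. Thus $\mathcal T=\mathrm{id}\times\mathcal A$ maps $\widehat{\mathcal M}_r$ onto a desingularization with $R=\sqrt r$. Let $\widetilde\Pi_p$ be its tangent projector at $\mathcal Tp$.

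For $v\in T_{p'}\widehat{\mathcal M}_r$, the second component of $v-\Pi_pv$ has rank at most $4r$. Therefore

$$\|(I-\widetilde\Pi_p)\mathcal Tv\|\le\|\mathcal T(v-\Pi_pv)\|\le\|(I-\Pi_p)v\|.$$

Since $\|v\|\le2\|\mathcal Tv\|$, identity (1.2) gives $\|\widetilde\Pi_p-\widetilde\Pi_{p'}\|\le2\|\Pi_p-\Pi_{p'}\|$. Combine this with (a) and with $\|p-p'\|\le2\|\mathcal Tp-\mathcal Tp'\|$.

(c) Gromov constructed flat tori of every dimension in the unit ball of a Euclidean space, with all normal curvatures at most $\sqrt3$ [8, 18]. Passing to the universal cover gives an isometric immersion $\Psi$ of $\mathrm{Sym}(m)$ into a unit ball. By polarization, $\|\Psi''(v,w)\|\le\sqrt3\,\|v\|\|w\|$.

For $t>1$ put

$$\Theta(X)=\Big(\Psi(\beta X),\ \frac{X}{t\sqrt r}\Big),\qquad\beta^2=1-\frac1{t^2r}.$$

This is an isometric embedding with the same bound on its second derivative, and $\|\Theta(tP)\|\le\sqrt2$ for $P\in Gr(r,m)$. Let $\widehat V$ be the image of $t\widehat{\mathcal M}_r$ under $\mathrm{id}\times\Theta$. It is a desingularization with $R=\sqrt2$.

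Its second fundamental form is a sum of two terms. The first is the isometric image of the second fundamental form of $t\widehat{\mathcal M}_r$. By (a) and (1.3), it has norm at most $n\sqrt{10r}/t$. The second is $\Theta''$ applied to the auxiliary components of the two tangent vectors. There is an orthonormal tangent basis in which only $g$ vectors have a nonzero auxiliary component, so this term has norm at most $\sqrt3\,g$. For large $t$ we may therefore take $K=2g$, and $KR\le3g$. ∎

Combining Theorems 3.1 and 4.1 gives the final comparison.

**Corollary 4.2.** *For $2r\le m\le n$, the infima over all desingularizations of $\mathcal M_{\le r}$ satisfy*

$$\frac{\sqrt{rn}}{151}\le\inf LR\le\sqrt{10\,rn},\qquad\frac{rm}{601}\sqrt{\frac mn}\le\inf KR\le3r(m-r).$$

In this range, no desingularization with an auxiliary vector as small as that of $\widehat{\mathcal M}_r$ can improve the order $\sqrt n$ of the Lipschitz constant. By Corollary 2.2, the manifold of Theorem 4.1(b) is optimal up to absolute constants in $LR$ and in the number of variables simultaneously.

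For $KR$, Theorem 4.1(a) and (1.3) show that $\widehat{\mathcal M}_r$ has $KR\le\sqrt{10}\,rn$, which is of optimal order when $n=O(m)$. For very tall matrices it is not optimal. At a point $(0,P)$ we have $\mathrm{II}((\dot A,0),(0,\dot P))=(\dot A\dot P,0)$, and summing over orthonormal bases gives $\|\mathrm{II}\|^2\ge ng$. Theorem 4.1(c) removes this growth in $n$. We do not determine the order of $\inf KR$ for $n\gg m$, nor that of either infimum for $r>m/2$.

## 5. Related work

The closest works are [13] and the study by Rebjock and Boumal [19], who equip the same manifold with a family of Riemannian metrics and prove convergence guarantees on it. An extension to tensors is given in [6], and the classical resolutions of determinantal varieties are surveyed in [5]. These works analyze particular constructions. Levin, Kileel and Boumal [15] prove an obstruction that holds for every smooth parametrization of $\mathcal M_{\le r}$, but it concerns the correspondence of stationary points. We know of no earlier lower bounds on the number of auxiliary variables or on the curvature that apply to all desingularizations. Our bounds are geometric, and say nothing about the running time of algorithms that use non-unique factorizations.

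Embeddings and immersions of projective spaces also arise in motion planning [4] and in counting measurements for quantum tomography [10]. In tomography the measurements are required to separate points. In Theorem 2.1 the matrix itself is among the coordinates, and the separation has to be deduced from smoothness. The topological estimates used in Corollary 2.2 are classical [3, 11, 17, 21].

The idea of bounding extrinsic curvature in a ball through the Gauss equation and scalar curvature is due to Gromov [7, 8]. Petrunin [18] used it to find the optimal normal curvature of tori. Lemma 3.3 belongs to the line of comparison theorems that includes Llarull's theorem [16], the use of Dirac operators with potentials by Cecchini and Zeidler [2], and the proof of the cube inequality by Wang, Xie and Yu [20]. The quadratic form in (3.4) is studied in [9]. We claim no novelty for that method. The contributions of Section 3 are the lower bounds on the tilt, and their combination with this method on spectral-norm balls to obtain the sharp order $\sqrt{rn}$.
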